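\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{dataset}{Dataset}

\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fr}{\mathrm{f}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{Consistency and inconsistency of Copula Recursive Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem on the Copula Recursive Tree (CORT) estimator asserts almost sure $L_2$ consistency as soon as the diameters of the leaves tend to zero. We show that this is false as stated, and we give a short self-contained proof of a corrected theorem. If the leaves shrink and their volumes are much larger than $\log n/n$, the error is asymptotically the distance from the true density to the copula densities that are constant on the leaves. This distance tends to zero on refinements of fine grids, but on a greedy tree it can stay bounded below, even for a polynomial density. Imposing the copula constraints on the grid generated by the tree restores consistency for every square-integrable copula density, from samples or from ranks.
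\end{abstract}

\section{Introduction}\label{sec:intro}

Histograms on data-dependent partitions have a well-developed consistency theory. Almost sure convergence was studied in $L_r$ by~\cite{zkc} and in $L_1$ by~\cite{ln}, whose method was recently adapted to conditional densities by~\cite{al}. The density estimation trees of~\cite{rg} select the partition by a greedy least squares rule. None of these estimators needs to have uniform margins. Checkerboard approximations~\cite{lmst} do preserve the margins, but they are tied to a grid.

The CORT estimator of Laverny, Masiello, Maume-Deschamps and Rulli\`ere~\cite{cort} grows a density estimation tree, and then projects its histogram $f_n$ onto the copula densities that are constant on the leaves. Write $\hat c_n$ for the result and $c$ for the true copula density. Their main theorem~\cite[Proposition~7]{cort} is the implication
\begin{equation}\label{eq:claim}
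\text{the maximal diameter of the leaves tends to }0\quad\Longrightarrow\quad\norm{\hat c_n-c}\to0\ \text{ almost surely}.
\end{equation}
Its proof uses nothing about the leaves except their diameter, and rests on two assertions. The first, quoted from~\cite{rg}, is that shrinking diameters make $f_n$ consistent. The second is that averaging $c$ over the leaves gives a copula density. Both fail in this generality.

\textbf{We do not prove~\eqref{eq:claim} at its stated strength, because it is false.} We exhibit a greedy tree whose leaves shrink and whose histogram is consistent, but for which $\liminf\norm{\hat c_n-c}^2\ge1/24$. That tree searches a finite set of breakpoints, since the splitting criterion of~\cite{cort} need not have an optimum. Insisting on exact optima does not help: the error is then bounded below for all $n$, for instance for every bivariate Gaussian copula with nonzero correlation. The mechanism is one that was observed on an example in~\cite[Section~5]{cort}: breakpoints chosen in different nodes do not line up, and this blocks transfers of mass.

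In place of~\eqref{eq:claim} we prove Proposition~\ref{prop:main}. Under a volume condition that is sharp up to a logarithm, it gives a necessary and sufficient condition for the consistency of $\hat c_n$, and shows that a change to the final projection makes the estimator consistent on any partitions with shrinking leaves. The proof needs only the Chernoff bound, the Borel--Cantelli lemma and basic facts about $L_2$. It uses neither the theorem of~\cite{rg} nor Vapnik--Chervonenkis theory. The use of a convex projection is taken from~\cite{cort}.

Section~\ref{sec:copula} compares the copulas carried by grids and by trees. Section~\ref{sec:estimation} studies the estimator and proves the corrected theorem. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} sums up. A reader who wants only the corrected theorem needs Proposition~\ref{prop:grid} and Sections~\ref{sec:weights} and~\ref{sec:consistency}.

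\section{The piecewise linear copula}\label{sec:copula}

\subsection{Definition}

Let $d\ge2$, let $\I=(0,1]^d$, and let $\lambda$ be the Lebesgue measure. The length of an interval $J$ is $|J|$. A box is a set $B=\prod_j(a_j,b_j]\subseteq\I$ of positive volume. We write $B_j$ for its $j$th side and $B_{-j}$ for the product of the other sides. All partitions of $\I$ are finite and consist of boxes, called leaves. For a partition $\cL$, the operator $E_\cL$ replaces a function by its average on each leaf. It is an orthogonal projection of $L_2(\I)$.

\begin{definition}[Copula densities on a partition]
Let $\cK$ be the set of non-negative $h\in L_2(\I)$ whose $d$ one-dimensional margins equal $1$. Let $\cK_\cL$ be the set of those $h\in\cK$ that are constant on each leaf of $\cL$.
\end{definition}

Both sets are closed and convex, and contain the constant $1$. The elements of $\cK_\cL$ are the densities of the piecewise linear copulas of~\cite{cort}.

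\begin{definition}[Grids and trees]
A grid is a product of $d$ partitions of $(0,1]$ into intervals. The grid generated by $\cL$ uses, in each dimension, all the endpoints of the leaves of $\cL$.

A simple split of a box $B$, at an interior point $x$ and in a non-empty set $D$ of dimensions, divides $B_j$ at $x_j$ for every $j\in D$. It produces $2^{|D|}$ children, and its cuts are the pairs $(j,x_j)$, $j\in D$. A tree is obtained from $\I$ by finitely many simple splits. Its nodes are all the boxes met along the way, including $\I$ and the leaves. It has \emph{distinct cuts} if no cut is used by two nodes.
\end{definition}

\subsection{Properties}

The first property is the familiar one behind checkerboard approximation~\cite{lmst}.

\begin{proposition}[Averaging on a grid]\label{prop:grid}
If $\cG$ is a grid and $h\in\cK$, then $E_\cG h\in\cK_\cG$.
\end{proposition}

\begin{proof}
Let $J$ be an interval of the $j$th partition. The $j$th margin of $E_\cG h$ is constant on $J$. The slab $\{u:u_j\in J\}$ is a union of leaves, so $E_\cG h$ gives it the same mass $|J|$ as $h$ does. The constant is therefore $1$.
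\end{proof}

\begin{remark}[Averaging on a tree]
The corresponding assertion for trees, used in~\cite[Section~3.5]{cort}, is false. Take $c(u)=1+(2u_1-1)(2u_2-1)$, whose average on a box is its value at the centre. Split $\I$ at its centre, and then the lower left quadrant at its centre. On $(0,1/4]$, the first margin of $E_\cL c$ equals
\[
\frac14\cdot\frac{25}{16}+\frac14\cdot\frac{19}{16}+\frac12\cdot\frac34=\frac{17}{16}.
\]
\end{remark}

When the cuts are distinct, the marginal constraints pass from the root to every node.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\cL$ be the set of leaves of a tree with distinct cuts, and let $h\in\cK_\cL$. For every node $B$ and every $j$, the margin
\[
m_{B,j}(t)=\int_{B_{-j}}h(t,y)\,dy
\]
is constant on $B_j$. Here $(t,y)$ is the point with $j$th coordinate $t$ and other coordinates $y$.
\end{proposition}

\begin{proof}
The margin is a step function. Suppose that it jumps at an interior point $t$ of $B_j$. We can have $h(t+,y)\ne h(t,y)$ only if $(t,y)$ lies in a node that uses the cut $(j,t)$. Hence such a node $A$ exists and meets $B$, and it is unique by assumption. It is not a strict ancestor of $B$, because $t$ is interior to $B_j$. So $A\subseteq B$, and the jumps of $m_{B,j}$ and $m_{\I,j}$ at $t$ are both equal to $\int_{A_{-j}}\{h(t+,y)-h(t,y)\}\,dy$. This contradicts $m_{\I,j}=1$.
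\end{proof}

As a result, such trees cannot approximate ordinary smooth densities, however deep they are.

\begin{proposition}[Approximation gap]\label{prop:gap}
Suppose that $c$ is continuously differentiable on a closed axis-parallel cube $Q\subset\I$ of side $3\delta$, and that $|\partial_jc|\ge\kappa>0$ on $Q$ for every $j$. If $\cL$ is the set of leaves of a tree with distinct cuts, then
\[
\norm{h-c}^2\ge\kappa^2\delta^{d+2}/48\qquad\text{for all }h\in\cK_\cL.
\]
\end{proposition}

We prove this in the appendix. Such a cube exists whenever $c$ is real-analytic on $(0,1)^d$ and depends on every variable, since $\prod_j\partial_jc$ is then not identically zero. For $d=2$ this covers every real-analytic copula density other than $1$, and in particular the Gaussian and Frank families.

\section{Estimation}\label{sec:estimation}

Let $U_1,U_2,\ldots$ be independent with law $\mu$ and density $c\in\cK$. Square integrability is no restriction, since otherwise the error in~\eqref{eq:claim} is infinite. The observations $u_1,\ldots,u_n$ are either the $U_i$ themselves or their coordinatewise ranks divided by $n+1$. We discard the null event on which some coordinate has ties. Let $\fr_B$ be the proportion of observations in $B$. For a partition $\cL_n$, which may depend on the data in any way, the histogram is
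\[
f_n=\sum_{\ell\in\cL_n}\frac{\fr_\ell}{\lambda(\ell)}\ind_\ell .
\]

\subsection{Optimal weights}\label{sec:weights}

Write $P_S$ for the nearest-point projection onto a non-empty closed convex set $S\subset L_2(\I)$. This map is $1$-Lipschitz. The CORT estimator $\hat c_n$ minimizes $\norm h^2-\frac2n\sum_ih(u_i)$ over $h\in\cK_{\cL_n}$~\cite[Eqs.~(3) and~(4)]{cort}. For such $h$ the criterion equals $\norm{h-f_n}^2-\norm{f_n}^2$, so that
\[
\hat c_n=P_{\cK_{\cL_n}}f_n .
\]

\begin{definition}[Constraint bias and grid estimator]
The constraint bias is $\beta_n=\min\{\norm{h-c}:h\in\cK_{\cL_n}\}$. The grid estimator is $\tilde c_n=P_{\cK_{\cG_n}}f_n$, where $\cG_n$ is the grid generated by $\cL_n$.
\end{definition}

The grid estimator is also the solution of a finite quadratic program. It starts from the same histogram: the observations are not counted again on the finer partition.

\begin{proposition}[Effect of the constraints]\label{prop:proj}
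For every sample and every partition,
\[
\beta_n\le\norm{\hat c_n-c}\le\beta_n+\norm{f_n-c}
\qquad\text{and}\qquad
\norm{\tilde c_n-c}\le\norm{f_n-c}.
\]
\end{proposition}

\begin{proof}
The first inequality holds because $\hat c_n\in\cK_{\cL_n}$. The second follows from $\norm{Pf_n-c}\le\norm{Pf_n-Pc}+\norm{Pc-c}$ with $P=P_{\cK_{\cL_n}}$. For the third, let $h\in\cK$. Then $E_{\cG_n}h\in\cK_{\cG_n}$ by Proposition~\ref{prop:grid}, and $E_{\cG_n}f_n=f_n$, so
\[
\norm{\tilde c_n-f_n}\le\norm{E_{\cG_n}(h-f_n)}\le\norm{h-f_n}.
\]
Thus $\tilde c_n=P_\cK f_n$. Since $c=P_\cK c$, the Lipschitz property concludes.
\end{proof}

\subsection{Locally optimal splitting points}

In~\cite[Eq.~(7)]{cort}, a node $B$ that contains observations is split, in dimensions $D$, at a point $x$ maximizing
\begin{equation}\label{eq:score}
S_n(B,x)=\sum_{k}\frac{\fr_k^2}{\lambda(k)},
\end{equation}
where $k$ runs over the children. This rule leads to the rigid case.

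\begin{proposition}[Optimal cuts are distinct]\label{prop:cuts}
If $B$ contains an observation and $x$ is a local maximizer of $S_n(B,\cdot)$, then each $x_j$, $j\in D$, is the $j$th coordinate of an observation in $B$. Any tree whose splits all have this last property has distinct cuts.
\end{proposition}

\begin{proof}
Vary $x_j$ alone, in an open subinterval of $B_j=(a_j,b_j]$ that contains no $j$th coordinate of an observation in $B$. The frequencies do not change, so the score has the form $\alpha/(x_j-a_j)+\gamma/(b_j-x_j)$, with $\alpha,\gamma\ge0$ not both zero. This function is strictly convex and has no local maximum.

Now suppose that two nodes use the cut $(j,t)$. Both contain the only observation whose $j$th coordinate is $t$, so one of them lies in a child of the other. Then $t$ is not interior to the $j$th side of the smaller node, a contradiction.
\end{proof}

Together with Proposition~\ref{prop:gap}, this gives the following.

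\begin{corollary}\label{cor:exact}
Let $c$ be as in Proposition~\ref{prop:gap}. Suppose that every split is made in a node containing observations, at a local maximizer of~\eqref{eq:score}. Then $\norm{\hat c_n-c}^2\ge\kappa^2\delta^{d+2}/48$ for every $n$, whatever the splitting dimensions and the stopping rule.
\end{corollary}

\begin{remark}[Existence of the optimum]\label{rem:exist}
For these densities and exactly optimized splits, \eqref{eq:claim} can therefore hold only vacuously. Exact optimization is also not always possible. After a cut through an observation, that observation lies on an upper face of a child, and the score in this child tends to infinity as a new cut approaches that face. Dataset~\ref{data:greedy} below restricts the search so that the rule is well defined, and there we verify the hypothesis of~\eqref{eq:claim}.
\end{remark}

\subsection{Consistency}\label{sec:consistency}

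We add a volume condition to the diameter condition of~\cite{cort}.

\begin{hypothesis}[Size of the leaves]\label{hyp}
Almost surely, the maximal diameter of the leaves of $\cL_n$ tends to $0$, and every leaf has volume at least $v_n$, where $nv_n/\log n\to\infty$.
\end{hypothesis}

Let $\mu_n$ be the empirical measure of $U_1,\ldots,U_n$. The only probabilistic ingredient is a relative deviation bound, of a kind that is classical for trees~\cite[Chapter~12]{cart}. Uniform margins make its proof short.

\begin{proposition}[Frequencies of boxes]\label{prop:dev}
Almost surely, for every $\varepsilon\in(0,1]$ there is a constant $M$ such that, for all large $n$ and all boxes $B$,
\begin{equation}\label{eq:dev}
|\mu_n(B)-\mu(B)|\le\varepsilon\mu(B)+M\frac{\log n}{n}.
\end{equation}
\end{proposition}

\begin{proof}
It suffices to treat each $\varepsilon\in\{1,1/2,1/3,\ldots\}$ separately. Since $n\mu_n(B)$ is binomial, for $|t|\le1$ we have
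\[
\mathbb E\,e^{tn\{\mu_n(B)-\mu(B)\}}\le e^{n\mu(B)(e^t-1-t)}\le e^{n\mu(B)t^2}.
\]
By Markov's inequality with $t=\pm\varepsilon$, a given box violates~\eqref{eq:dev} with probability at most $2n^{-\varepsilon M}$. Take $M=(2d+2)/\varepsilon$. At most $n^{2d}$ boxes have their corners in $n^{-1}\mathbb Z^d$, so by the Borel--Cantelli lemma they all satisfy~\eqref{eq:dev} for large $n$. Any box $B$ lies between two of these, the inner one being possibly empty. As the margins are uniform, their $\mu$-measures are within $2d/n$ of $\mu(B)$. This adds at most $4d/n$ to the bound, which we absorb into $M$.
\end{proof}

Ranks are handled by the usual empirical quantile transformation. Let $\phi_j$ be the increasing piecewise linear bijection of $[0,1]$ with knots $r/(n+1)$, $1\le r\le n$, that sends $r/(n+1)$ to the $r$th smallest of $U_{1,j},\ldots,U_{n,j}$. Let $\phi$ act as $\phi_j$ on the $j$th coordinate. If the $U_i$ are observed directly, let $\phi$ be the identity. In both cases $\phi(u_i)=U_i$, so that $B'=\phi(B)$ is a box with $\fr_B=\mu_n(B')$.

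\begin{corollary}\label{cor:boxes}
Let $nv_n/\log n\to\infty$. Almost surely, $\phi$ tends uniformly to the identity and, uniformly over the boxes with $\lambda(B)\ge v_n$,
\begin{equation}\label{eq:boxes}
\lambda(B')=\{1+o(1)\}\lambda(B),\qquad
\fr_B=\{1+o(1)\}\mu(B')+o(1)\lambda(B).
\end{equation}
\end{corollary}

\begin{proof}
The second relation is~\eqref{eq:dev} for $B'$, with $\varepsilon$ arbitrary. The other claims need proof only for ranks. An interval $J=(s,t]$ contains between $n|J|-2$ and $n|J|+2$ of the points $r/(n+1)$. Applying~\eqref{eq:dev} to the slab $\{u:u_j\in\phi_j(J)\}$ thus gives
\[
\bigl|\,|J|-|\phi_j(J)|\,\bigr|\le\varepsilon|\phi_j(J)|+(M\log n+2)/n .
\]
Taking $J=(0,t]$ gives the convergence of $\phi$. Taking $J=B_j$, whose length is at least $v_n$, gives the first relation.
\end{proof}

The next statement is in the line of~\cite{zkc,ln}. We prove it directly, so that ranks are covered.

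\begin{proposition}[Consistency of $f_n$]\label{prop:hist}
Under Hypothesis~\ref{hyp}, $\norm{f_n-c}\to0$ almost surely.
\end{proposition}

\begin{proof}
Fix an outcome for which Hypothesis~\ref{hyp} and Corollary~\ref{cor:boxes} hold, and define linear operators on $L_2(\I)$ by
\[
T_ng=\sum_{\ell\in\cL_n}\frac{\ind_\ell}{\lambda(\ell)}\int_{\ell'}g .
\]
The boxes $\ell'$ partition $\I$, so the Cauchy--Schwarz inequality and~\eqref{eq:boxes} give
\[
\norm{T_ng}^2\le\max_{\ell}\frac{\lambda(\ell')}{\lambda(\ell)}\,\norm g^2=\{1+o(1)\}\norm g^2 .
\]
If $g$ is continuous on $[0,1]^d$, then $T_ng\to g$ uniformly, because the diameter of $\ell\cup\ell'$ tends to $0$ and $\lambda(\ell')/\lambda(\ell)$ tends to $1$, both uniformly in $\ell$. Continuous functions are dense, so $T_nc\to c$ in $L_2$. Finally, \eqref{eq:boxes} gives $|f_n-T_nc|\le o(1)(T_nc+1)$ uniformly on $\I$.
\end{proof}

We can now state the corrected theorem.

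\begin{proposition}[Consistency]\label{prop:main}
Let $c$ be any square-integrable copula density, observed through a sample or through its ranks. Under Hypothesis~\ref{hyp}, almost surely,
\[
\norm{\hat c_n-c}-\beta_n\to0\qquad\text{and}\qquad\norm{\tilde c_n-c}\to0 .
\]
Hence the CORT estimator is almost surely consistent if and only if $\beta_n\to0$ almost surely. This is the case when $\cL_n$ refines a grid whose maximal diameter tends to $0$.
\end{proposition}

\begin{proof}
The two limits follow from Propositions~\ref{prop:proj} and~\ref{prop:hist}. If $\cL_n$ refines a grid $\mathcal H_n$, then $E_{\mathcal H_n}c\in\cK_{\cL_n}$ by Proposition~\ref{prop:grid}, so $\beta_n\le\norm{E_{\mathcal H_n}c-c}$. When the diameters tend to $0$, the contractions $E_{\mathcal H_n}$ converge to the identity on continuous functions, and hence on all of $L_2$.
\end{proof}

\begin{remark}[Two repairs]
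The grid estimator accepts any partition satisfying Hypothesis~\ref{hyp}, but its program can have up to $|\cL_n|^d$ unknowns. Alternatively, one can keep $\hat c_n$ and begin the tree with $r_n$ rounds of midpoint splits in all dimensions, where $r_n\to\infty$ as slowly as desired. Any further splitting is then allowed, as long as the final leaves meet the volume condition.
\end{remark}

\section{Investigation of performance}\label{sec:examples}

Two examples, both treated exactly, show that~\eqref{eq:claim} fails for two independent reasons. In the first, the constraint bias is zero but the leaves are too small.

\begin{dataset}[Independence on a fine grid]\label{data:grid}
Take $c=1$, observe the ranks, and fix an integer $k\ge0$. For $n>k$, let $m$ be the largest power of $2$ such that $(k+\frac12)m^d\le n$. Let $\cL_n$ be the regular grid with $m^d$ leaves, which is obtained by repeated midpoint splits.
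\end{dataset}

The diameters tend to $0$. Consider the infinitely many $n$ equal to $(k+\frac12)m^d$ with $m\ge2$. Then $m$ divides $n$, and each slab of the grid contains exactly $n/m$ observations. So $f_n$ is already a copula density, and $\hat c_n=\tilde c_n=f_n$. Its values are integer multiples of $m^d/n=2/(2k+1)$, whence
\[
\norm{\hat c_n-c}\ge\frac1{2k+1}.
\]
Every leaf has volume greater than $k/n$, and $k$ is arbitrary. The volume condition in Hypothesis~\ref{hyp} is therefore sharp up to the factor $\log n$.

In the second example the leaves are large enough, and they are chosen by the CORT criterion.

\begin{dataset}[A greedy tree]\label{data:greedy}
Take $d=2$ and the Farlie--Gumbel--Morgenstern density $c(u)=1+(2u_1-1)(2u_2-1)$, and observe the sample or its ranks. All splits use $D=\{1,2\}$. An interior point $x$ of a node $B$ is a candidate if each $x_j$ is the $j$th coordinate of an observation in $B$, and if the four children have volume at least $n^{-1/2}$. Each node is split at a candidate maximizing~\eqref{eq:score}. A node without candidates is a leaf.
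\end{dataset}

By Proposition~\ref{prop:cuts}, the first requirement on candidates excludes no maximizer of~\eqref{eq:score}. The second one keeps the search away from the degeneracy described in Remark~\ref{rem:exist}.

\begin{proposition}[Inconsistency]\label{prop:counter}
On Dataset~\ref{data:greedy}, almost surely, the maximal diameter of the leaves tends to $0$ and $\norm{f_n-c}\to0$, but
\[
\liminf_{n\to\infty}\norm{\hat c_n-c}^2\ge\frac1{24}.
\]
\end{proposition}

\begin{proof}
We first identify the limit of the tree, and then bound the error. For a box $B$, write $z_B$ for its centre, $w_j=|B_j|$ and $s_j=2z_{B,j}-1$. Since $\mu(B)=\lambda(B)c(z_B)$ for every box, Corollary~\ref{cor:boxes} gives
\begin{equation}\label{eq:centre}
\fr_B/\lambda(B)=c(z_B)+o(1)\qquad\text{uniformly over }\lambda(B)\ge n^{-1/2}.
\end{equation}
Split $B$ at $x_j=a_j+t_jw_j$. The two parts of $B_j$ have relative lengths $t_j$ and $1-t_j$, and $2u_j-1$ takes the values $s_j-w_j(1-t_j)$ and $s_j+w_jt_j$ at their centres. These values have weighted mean $s_j$ and weighted mean square $s_j^2+w_j^2t_j(1-t_j)$. Hence, uniformly over nodes and candidates,
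\[
S_n(B,x)=\lambda(B)\Bigl[1+2s_1s_2+\prod_{j=1}^2\bigl\{s_j^2+w_j^2t_j(1-t_j)\bigr\}\Bigr]+o(1).
\]
The main term is continuous in $t$ and in the corners of $B$. For each box, its only maximizer on $[0,1]^2$ is $t=(\frac12,\frac12)$.

Suppose that the corners of some nodes $B_n$ converge to those of a box $B$. By~\eqref{eq:centre}, every fixed box eventually contains an observation. So there are observations tending to $z_B$, and they are candidates in $B_n$ for large $n$. Thus $B_n$ is eventually split. Comparing scores with these candidates shows that every limit point of the chosen $t$ maximizes the main term for $B$, so the breakpoint tends to $z_B$. By induction from $B_n=\I$, for each $r$ the tree eventually has $4^r$ nodes of depth $r$, and they converge to the dyadic squares of side $2^{-r}$. The diameters of the leaves therefore tend to $0$, and $\norm{f_n-c}\to0$ by Proposition~\ref{prop:hist}.

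Now let $B$ be a child of the root, and put $y=u-z_B$. By Propositions~\ref{prop:cuts} and~\ref{prop:rigid}, $\hat c_n$ has constant margins on $B$, so it is orthogonal to $y_1$ and $y_2$ in $L_2(B)$. On $B$ we have $c=1+(s_1+2y_1)(s_2+2y_2)$, and the functions $1,y_1,y_2,y_1y_2$ are orthogonal. The projection of $c-\hat c_n$ onto the span of $y_1$ and $y_2$ is thus $2s_2y_1+2s_1y_2$, and
\[
\int_B(\hat c_n-c)^2\ge\lambda(B)\,\frac{s_2^2w_1^2+s_1^2w_2^2}{3}\longrightarrow\frac1{96},
\]
because $w_j$ and $|s_j|$ tend to $1/2$. Summing over the four children gives the result.
\end{proof}

For comparison, the independence density, which ignores the data, has squared error $1/9$. The example also shows that the integrated constraint influence $\norm{\hat c_n-f_n}^2$ need not tend to zero, contrary to~\cite[Proposition~6]{cort}. On the same tree, $\tilde c_n$ is consistent by Proposition~\ref{prop:main}.

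\section{Conclusion}\label{sec:conclusion}

Shrinking leaves do not make the CORT estimator consistent. Leaves that are too small retain sampling noise, and cuts that do not line up create a bias which further splitting does not remove. Under Hypothesis~\ref{hyp}, this bias is asymptotically the whole error, and projecting on the generated grid eliminates it.

These results concern the estimator defined by the exact copula constraints, and we have not examined its numerical implementation. We also leave open whether the logarithm in Hypothesis~\ref{hyp} can be removed.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Carry out each simple split one dimension at a time. Then keep halving the leaves, one side at a time, until all sides have length at most $\delta$. Every box of the resulting binary tree either lies in a leaf or is a union of children of one node. By Proposition~\ref{prop:rigid}, applied to those children, each margin of $h$ on such a box is a step function with at most one jump.

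Call a side long if its length exceeds $\delta$. The root has $d$ long sides, the terminal boxes have none, and each binary step loses at most one. Every branch therefore has a first box with exactly one long side, and these boxes partition $\I$.

Let $Q_0$ be the cube of side $\delta$ concentric with $Q$. Let $R$ be a box of this partition that meets $Q_0$, and let $R_j$ be its long side. Then $R_{-j}\subseteq Q_{-j}$, and $J=R_j\cap Q_j$ has length at least $\delta$. Let $\bar c$ and $\bar h$ be the averages of $c$ and $h$ over $R_{-j}$, as functions on $J$. Since $\partial_jc$ has constant sign on $Q$, we have $|\bar c(s)-\bar c(t)|\ge\kappa|s-t|$. For an interval $J'\subseteq J$ and any constant $a$, it follows that
\[
\int_{J'}(\bar c-a)^2\ge\frac1{2|J'|}\int_{J'}\int_{J'}\{\bar c(s)-\bar c(t)\}^2\,ds\,dt\ge\frac{\kappa^2|J'|^3}{12}.
\]
The interval $J$ consists of at most two intervals on which $\bar h$ is constant, and the cubes of their lengths sum to at least $|J|^3/4$. By Jensen's inequality,
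\[
\int_{R\cap Q}(h-c)^2\ge\lambda(R_{-j})\int_J(\bar h-\bar c)^2\ge\lambda(R_{-j})\frac{\kappa^2|J|^3}{48}\ge\frac{\kappa^2\delta^2}{48}\,\lambda(R\cap Q),
\]
where $\lambda(R_{-j})$ is the $(d-1)$-dimensional volume. The sets $R\cap Q$ are disjoint and cover $Q_0$, whose volume is $\delta^d$. Summing over $R$ completes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{al}
F.~Angelim, A.~Leite, Partition Tree: conditional density estimation over general outcome spaces, arXiv:2602.04042 (2026).

\bibitem{cart}
L.~Breiman, J.~H.~Friedman, R.~A.~Olshen, C.~J.~Stone, Classification and Regression Trees, Wadsworth, 1984.

\bibitem{cort}
O.~Laverny, E.~Masiello, V.~Maume-Deschamps, D.~Rulli\`ere, Dependence structure estimation using Copula Recursive Trees, J. Multivariate Anal. 185 (2021). Statement numbers refer to arXiv:2005.02912.

\bibitem{lmst}
X.~Li, P.~Mikusi\'nski, H.~Sherwood, M.~D.~Taylor, On approximation of copulas, in: Distributions with Given Marginals and Moment Problems, Kluwer, 1997, 107--116.

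\bibitem{ln}
G.~Lugosi, A.~Nobel, Consistency of data-driven histogram methods for density estimation and classification, Ann. Statist. 24 (1996) 687--706.

\bibitem{rg}
P.~Ram, A.~G.~Gray, Density estimation trees, in: Proceedings of the 17th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining, 2011, 627--635.

\bibitem{zkc}
L.~C.~Zhao, P.~R.~Krishnaiah, X.~R.~Chen, Almost sure $L_r$-norm convergence for data-based histogram density estimates, Theory Probab. Appl. 35 (1990) 396--403.

\end{thebibliography}

\end{document}
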